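# Optimal rates for the smoothing parameter of convolutionally observed diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion is recorded at $n+1$ equidistant times through a moving average whose window covers an unknown number $\rho$ of sampling steps. We determine how accurately $\rho$ can be estimated, uniformly from $\rho=0$ up to windows of order $n$. The optimal accuracy is $(\delta(\rho)/n+\rho/n^2)^{1/2}$, where $\delta(\rho)$ is the distance from $\rho$ to $\{2,3,4,\dots\}$. Long windows are therefore no harder to estimate than short ones, and a fixed integer window of length at least three is found with error $1/n$. The only exception occurs near $\rho=2$: the distance $|\rho-2|$ is estimable with the stated accuracy, but the sign of $\rho-2$ is undetectable below the scale $n^{-1/2}$. One explicit estimator attains all these rates without logarithmic loss and without knowledge of the coefficients. The lower bounds hold already for a known Ornstein–Uhlenbeck process.

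## 1. Introduction

Let $X$ be the $d$-dimensional solution of
$$
\mathrm dX_t=b(X_t)\,\mathrm dt+a(X_t)\,\mathrm dw_t,\qquad X_{-\lambda}=x_{-\lambda},
$$
where $\lambda>0$, $w$ is a multidimensional Wiener process independent of $x_{-\lambda}$, and the functions $a$ and $b$ are unknown. In the convolutional observation scheme of Nakakita and Uchida (2019), each coordinate is averaged over its own window before it is sampled. We work with one coordinate at a time, say the first, so the data are
$$
\overline X_i=\frac1{\rho h_n}\int_{(i-\rho)h_n}^{ih_n}X^{(1)}_s\,\mathrm ds,\qquad i=0,\dots,n,
$$
with $\overline X_i=X^{(1)}_{ih_n}$ when $\rho=0$. The object of interest is the smoothing parameter $\rho$.

Direct observation ($\rho=0$) and integrated observation ($\rho=1$) are well understood; see Kessler (1997), Gloter (2000) and Gloter and Gobet (2008). Nakakita and Uchida (2019), motivated by EEG recordings, let $\rho$ be unknown in a bounded interval. They prove consistency of an estimator that inverts a ratio of two realised volatilities. In their simulations its error grows with $\rho$, which they read as a sign that long windows are difficult to estimate.

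We ask which windows really are difficult. The answer depends mainly on the position of $\rho$ relative to the integers. Put
$$
\delta(\rho):=\operatorname{dist}(\rho,\{2,3,4,\dots\}),\qquad r_n(\rho):=\Big(\frac{\delta(\rho)}n+\frac{\rho}{n^2}\Big)^{1/2}.\tag{1}
$$
We construct an estimator with error of order $r_n(\rho)$ and prove that this order is optimal, apart from a sign ambiguity near $\rho=2$ that no estimator can resolve. The bounds are uniform in $\rho$. In particular they cover an instrument with a fixed physical window $\tau$, for which $\rho=\tau/h_n\to\infty$.

The mechanism is as follows. The second difference of the data is a short-memory signal minus its echo, delayed by $\rho$ steps. The position of the echo gives $\rho$ up to $n^{-1/2}$, however long the delay. If $\rho$ is an integer $m$, sums of second differences along progressions of step $m$ telescope, and a small departure from $m$ shows up as a failure to telescope. This cancellation holds path by path, so a state-dependent diffusion coefficient does not destroy it.

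Several ingredients have precedents.

- Echo times of stationary series were studied by Hannan and Thomson (1974). Our first step maximises a lagged covariation in magnitude, following the lead–lag estimator of Hoffmann et al. (2013). Koike (2017) found that a small lag between two Brownian motions is estimable to $n^{-1/2}$ sampling steps.
- For a Brownian latent process, an integer window $m\ge2$ makes the increments a moving average with roots on the unit circle. Rate $n$ is known at such roots (Davis and Dunsmuir, 1996; Davis and Song, 2011). Those results concern linear models of fixed order with i.i.d. innovations, whereas here the order is unknown and unbounded and the volatility is random.
- Reading a blur length from spectral zeros is an old device in image processing (Cannon, 1976). The arithmetic of a *known* window governs the rates of boxcar deconvolution (Johnstone and Raimondo, 2004).

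To our knowledge, the rate (1) and the anomaly at $\rho=2$ are new even for Gaussian latent processes.

Section 2 fixes notation and assumptions. Section 3 constructs the estimator and a test for integer windows. Section 4 states the lower bounds, Section 5 works out examples, and Section 6 is a summary. All proofs are in the appendices.

## 2. Notations and assumptions

### 2.1. Notations

We write $h=h_n$ and $A(x):=(a(x)a(x)^T)^{(1,1)}$. All statistics are functions of
$$
y_i:=h^{-1/2}\big(\overline X_i-2\overline X_{i-1}+\overline X_{i-2}\big),\qquad 2\le i\le n .
$$
Let $B$ be the cubic B-spline,
$$
B(x):=\begin{cases}\frac23-x^2+\frac12|x|^3,&|x|\le1,\\[2pt] \frac16(2-|x|)_+^3,&|x|>1,\end{cases}
$$
and set $\gamma_\rho(k):=2B(k)-B(k-\rho)-B(k+\rho)$. For a standard Brownian latent process, $\rho^{-2}\gamma_\rho$ is the autocovariance of $(y_i)$. Such expressions are extended to $\rho=0$ by continuity. We also use the following conventions.

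- Positive constants $c,C$ may depend on the law of $X$, on $\lambda$, on $\sup_nnh_n^2$ and on the exponents in a statement. They never depend on $n$, $\rho$, or indices such as $m$ and $L$ below. All statements are for $n\ge n_0$, with $n_0$ independent of $\rho$.
- $\zeta=O_*(x)$ means $\|\zeta\|_{L^p(\mathbf P)}\le C_px$ for every $p<\infty$.
- An event is *negligible* if its probability is at most $C_qn^{-q}$ for every $q$.
- If $f$ is continuous and strictly increasing on a specified compact interval, $f^{-1}(x)$ is the point of that interval where $f$ is closest to $x$. A ratio of statistics with zero denominator is set to $0$.

### 2.2. Assumptions

**[A1]** The functions $a,b$ are globally Lipschitz and of class $C^2$, with second derivatives of polynomial growth. Moreover $\sup_{t\ge-\lambda}\mathbf E|X_t|^p<\infty$ for every $p$.

**[A2]** $\inf_xA(x)>0$.

**[A3]** $\sup_nnh_n^2<\infty$, and $\rho\in\Theta_n:=[0,\min\{\lambda/h_n,\,n/10\}]$.

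The restriction $\rho h_n\le\lambda$ only says that the first window lies in the time domain of $X$. Neither ergodicity nor $nh_n\to\infty$ is required.

## 3. Rate-optimal estimation and a test for integer windows

### 3.1. Estimation of the window

**Step 1: pilot estimators.** Define
$$
\hat\gamma(k):=\sum_{j=2}^{\lfloor n/2\rfloor}y_jy_{j+k},\qquad R(\rho):=\frac{\gamma_\rho(1)}{\gamma_\rho(0)} .
$$
Let $\tilde\rho:=R^{-1}(\hat\gamma(1)/\hat\gamma(0))$, with the inverse taken on $[0,11/4]$. Let $\hat m$ be the smallest minimiser of $\hat\gamma(k)$ over the integers $3\le k\le n/8$.

**Step 2: refinement near an integer.** For an integer $2\le m\le n/8$, let $\mathcal L_m$ be the set of powers of two in $[4,n/(2m)]$, and let $L_m$ be its largest element. For $L\in\mathcal L_m$ put
$$
u_l:=\sin(\pi l/L)\,\mathbf 1_{\{0\le l\le L\}},\qquad U_k:=\sum_{l\in\mathbf Z}u_lu_{l+k},\qquad I:=\{2,\dots,n-Lm\}.
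$$
Then $U_0=L/2$ and $U_1=(L/2)\cos(\pi/L)$.

For $m\ge3$, set $P_i:=\sum_lu_ly_{i+lm}$ and $Q_i:=\sum_l(l/L)u_ly_{i+lm}$, and
$$
S:=\sum_{i\in I}(P_iQ_{i+1}-P_{i+1}Q_i),\qquad N:=\frac1L\sum_{i\in I}\sum_lu_lu_{l+1}\,y_{i+lm}\,y_{i+(l+1)m}.
$$
We estimate $\rho-m$ by $\hat\vartheta_{m,L}:=\Phi^{-1}(S/N)$, where
$$
\Phi(x):=\frac1{B(x)}\Big(x-\frac{x^3}3-\mathbf 1_{\{m=3\}}\frac{U_2}{U_1}\frac{x_+^3}3\Big),\qquad|x|\le\tfrac23 .
$$

For $m=2$, set instead
$$
S:=\sum_{i\in I}\Big(\sum_l(-1)^lu_ly_{i+l}\Big)^2,\qquad N:=\sum_{i\in I}y_i^2 .
$$
With $F(x):=4x^2-\frac83x^3$ on $[0,2/3]$, we estimate $|\rho-2|$ by
$$
\hat\vartheta_{2,L}:=F^{-1}\Big(\frac1{U_0}\Big\{\gamma_{\tilde\rho}(0)\frac SN+\sum_{|k|\le4}(-1)^k(U_0-U_k)\gamma_{\tilde\rho}(k)\Big\}\Big).
$$

The next lemma justifies the three inversions.

**Lemma 1.**

(i) *$R$ is continuous and nondecreasing, and equals $1/4$ on $[3,\infty)$. On $[0,11/4]$ its one-sided derivatives are bounded below by a positive constant.*

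(ii) *$\Phi'\ge1/6$ and $|\Phi(x)|\le C|x|$ on $[-2/3,2/3]$.*

(iii) *$|F(x)-F(x')|\ge\frac43|x^2-x'^2|$ on $[0,2/3]$, and $\sum_k(-1)^k\gamma_{2+\varepsilon}(k)=F(|\varepsilon|)$ for $|\varepsilon|\le2/3$.*

**Proposition 1.** *Under* [A1]–[A3], *$\tilde\rho=\min\{\rho,11/4\}+O_*(n^{-1/2})$. If $\rho\ge12/5$, the event $\{|\hat m-\rho|>2/3\}$ is negligible.*

**Proposition 2.** *Assume* [A1]–[A3]. *Let $\rho=m+\varepsilon$ with $|\varepsilon|\le2/3$, and let $L\in\mathcal L_m$ satisfy $L|\varepsilon|\le8$. Then*
$$
\hat\vartheta_{m,L}-\varepsilon=O_*\big((nL)^{-1/2}\big)\quad(m\ge3),\qquad \hat\vartheta_{2,L}^2-\varepsilon^2=O_*\big(L^{-1}(nL)^{-1/2}\big)\quad(m=2).
$$

**Step 3: choice of $L$.** The best $L$ is of order $\min\{1/|\varepsilon|,n/m\}$, which is unknown. We select it by a stopping rule in the spirit of Lepskii (1990). Let $\hat L$ be the smallest $L\in\mathcal L_m\setminus\{L_m\}$ with $|\hat\vartheta_{m,2L}|>1/(2L)$, and $\hat L:=L_m$ if there is none. Write $\hat\vartheta_m:=\hat\vartheta_{m,\hat L}$. Our estimator is
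$$
\hat\rho_n:=\begin{cases}\tilde\rho,&\tilde\rho\le3/2,\\ 2-\hat\vartheta_2,&3/2<\tilde\rho\le2,\\ 2+\hat\vartheta_2,&2<\tilde\rho\le5/2,\\ \hat m+\hat\vartheta_{\hat m},&\tilde\rho>5/2 .\end{cases}
$$

**Theorem 1.** *Under* [A1]–[A3], *for all $p,q\ge1$ and all $\rho\in\Theta_n$,*
$$
\|\hat\rho_n-\rho\|_{L^p}\le C\Big\{r_n(\rho)+\frac{|\rho-2|}{(1+\sqrt n\,|\rho-2|)^q}\Big\},\tag{2}
$$
$$
\big\|\,|\hat\rho_n-2|-|\rho-2|\,\big\|_{L^p}\le C\,r_n(\rho).\tag{3}
$$

Taking $q=1$ gives $\hat\rho_n-\rho=O_*(n^{-1/2})$ on all of $\Theta_n$. Taking $q=2$ gives $\hat\rho_n-\rho=O_*(r_n(\rho))$ when $|\rho-2|\ge1/4$, because $r_n\ge1/n$.

Along any sequence with $\sqrt n|\rho_n-2|\to\infty$, the estimator falls on the correct side of $2$ with probability tending to one. Then (3) yields $\hat\rho_n-\rho_n=O_{\mathbf P}(r_n(\rho_n))$. If $\sqrt n|\rho_n-2|$ stays bounded, the error is $O_*(|\rho_n-2|+1/n)$.

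A long unknown window does not slow down the estimation of a constant diffusion coefficient either.

**Corollary 1.** *Assume* [A1]–[A3] *and $A\equiv\alpha^2$. Uniformly in $\rho\in\Theta_n$,*
$$
\frac{\hat\rho_n^2}{(n-1)\gamma_{\hat\rho_n}(0)}\sum_{i=2}^ny_i^2=\alpha^2+O_*(n^{-1/2}).
$$

### 3.2. Test for integer windows

The hypothesis $H_0:\rho\in\{2,3,\dots\}$ says that the filter is synchronised with the sampling clock. Consider
$$
\mathcal T_n:=n\,\delta(\hat\rho_n)\big/\sqrt{1+\hat\rho_n}.
$$

**Corollary 2.** *Assume* [A1]–[A3]. *Under $H_0$, $\mathcal T_n$ is bounded in probability, uniformly in $\rho$. Along any sequence with $n\delta(\rho_n)/\sqrt{1+\rho_n}\to\infty$, it tends to infinity in probability.*

The separation $\sqrt\rho/n$ is optimal by Theorem 2 below.

## 4. Lower bounds

In this section $d=1$ and $X$ is the stationary solution of
$$
\mathrm dX_t=-\beta X_t\,\mathrm dt+\alpha\,\mathrm dw_t,\tag{4}
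$$
with $\alpha,\beta>0$ *known*. It satisfies [A1] and [A2]. Let $\mathbf P_\rho$ be the law of $(\overline X_0,\dots,\overline X_n)$ and $\mathcal I_n(\rho)$ its Fisher information for $\rho$. Only $h_n\to0$ is needed here.

**Theorem 2.** *For every positive $\rho\in\Theta_n$,*
$$
\mathcal I_n(\rho)\le C\,r_n(\rho)^{-2}.
$$
*Moreover, if $\rho,\rho'\in\Theta_n$ and $|\rho-\rho'|\le c\,r_n(\rho)$, then every estimator $T$ satisfies*
$$
\max_{x\in\{\rho,\rho'\}}\mathbf P_x\big(|T-x|\ge|\rho-\rho'|/2\big)\ge1/4 .
$$

**Theorem 3.** *For $0<\varepsilon\le c$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(\mathbf P_{2+\varepsilon},\mathbf P_{2-\varepsilon})\le Cn\varepsilon^2$. Consequently every estimator $T$ satisfies*
$$
\max_{x\in\{2-\varepsilon,\,2+\varepsilon\}}\mathbf P_x\big(|T-x|\ge\varepsilon\big)\ge\tfrac14\exp(-Cn\varepsilon^2).
$$

Theorem 2 matches the first term of (2) at every point of $\Theta_n$, on a neighbourhood no larger than the rate itself. Theorem 3 matches the second term whenever $\sqrt n|\rho-2|$ is bounded.

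## 5. Examples

Theorems 1–3 give the following optimal accuracies in probability. Here $m\ge3$ is a fixed integer and $T_n:=nh_n$.

| Window | Accuracy for $\rho$ |
|---|---|
| fixed $\rho\notin\{2,3,\dots\}$, including $0$ and $1$ | $n^{-1/2}$ |
| $m\pm n^{-s}$, $0<s\le1$ | $n^{-(1+s)/2}$ |
| $m+O(1/n)$ or $2+O(1/n)$ | $n^{-1}$ |
| $2\pm n^{-s}$, $0<s<1/2$ | $n^{-(1+s)/2}$ |
| $2\pm n^{-s}$, $1/2\le s\le1$ | $n^{-s}$ |
| $\tau/h_n$, bounded away from the integers | $n^{-1/2}$ |
| $\tau/h_n$, an integer | $(nT_n)^{-1/2}$ |

Near $2$, the exponent drops from $3/4$ to $1/2$ at $s=1/2$ and then rises again to $1$. The last two rows show that synchronising the clock with a physical window gains a factor $\sqrt{T_n}$.

For $n=10^5$ and $\rho=10,15,20$, Nakakita and Uchida (2019, Section 5.1) report root mean square errors $0.145$, $0.240$ and $0.409$. Their ratio converges to $\frac12+\frac1{6\rho-4}$, which is nearly flat in this range. At the same points $r_n(\rho)$ lies between $3\times10^{-5}$ and $5\times10^{-5}$, and at $\rho=20.5$ it is about $2\times10^{-3}$. This compares orders only: we have not evaluated the constant in (2) or run simulations.

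## 6. Summary

The accuracy with which a rectangular window can be recovered is given by (1), except for a sign ambiguity within distance $n^{-1/2}$ of $\rho=2$. A single estimator attains it for every diffusion satisfying [A1] and [A2], provided $nh_n^2$ is bounded.

The results concern rates; sharp constants and limit laws are not obtained. The lower bounds are minimax bounds for any class containing the process (4), and are not asserted for each diffusion separately. Additive measurement noise is not covered.

## Appendix A. Proofs of auxiliary lemmas and main results

### Nonasymptotic estimates

We measure time in sampling steps. Put
$$
Z_t:=h^{-1/2}X^{(1)}_{th},\qquad\mu_t:=h^{1/2}b^{(1)}(X_{th}),\qquad v_t:=A(X_{th})\ge c .
$$
By Itô's formula and [A1],
$$
\mathrm dZ=\mathrm dM+\mu\,\mathrm dt,\qquad \mathrm d\mu=h\,\mathrm dM'+h^{3/2}\mu'\,\mathrm dt,\qquad \mathrm dv=h^{1/2}\mathrm dM''+h\mu''\,\mathrm dt .
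$$
Here $M,M',M''$ are continuous martingales and $\mathrm d\langle M\rangle=v\,\mathrm dt$. Uniformly in time, $\mu=O_*(h^{1/2})$, while $\mu'$, $\mu''$ and the densities of all brackets are $O_*(1)$.

For deterministic $f$, write $Z(f):=\int f\,\mathrm dZ=M(f)+\mu(f)$, where $M(f):=\int f\,\mathrm dM$ and $\mu(f):=\int f\mu\,\mathrm dt$. The Burkholder–Davis–Gundy, Minkowski and Hölder inequalities give, for predictable $H$ and $p\ge2$,
$$
\Big\|\int H\,\mathrm dM\Big\|_{L^p}^2\le C\int\|H_t\|_{L^{2p}}^2\,\mathrm dt,\tag{5}
$$
and likewise for $M'$ and $M''$. In particular,
$$
\int f\,\mathrm d\mu=O_*\big(h\|f\|_2+h^{3/2}\|f\|_1\big),\qquad\int f\,\mathrm dv=O_*\big(h^{1/2}\|f\|_2+h\|f\|_1\big).\tag{6}
$$
We repeatedly use $nh\le C\sqrt n$, which follows from [A3].

Let $\Lambda_t(s):=(1-|t-1-s|)_+$. It is supported on $[t-2,t]$ and satisfies $\|\Lambda_t-\Lambda_{t'}\|_\infty\le|t-t'|$ and $\int\Lambda_t\Lambda_{t'}=B(t-t')$. Since $\int_{t-1}^t(Z_s-Z_{s-1})\,\mathrm ds=Z(\Lambda_t)$, we have
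$$
\rho y_j=Z(\psi_j),\qquad\psi_j:=\Lambda_j-\Lambda_{j-\rho},\qquad\int\psi_j\psi_{j+k}=\gamma_\rho(k).
$$
Comparing supports gives
$$
\psi_j\psi_{j+k}=-\Lambda_j\Lambda_{j+k-\rho}\qquad(k\ge2).\tag{7}
$$

A family $(f_i)$ of at most $n$ functions is called *$L$-admissible* if
$$
\|f_i\|_\infty\le C/L,\qquad\|f_i\|_1\le C,\qquad\Big\|\sum_i|f_i|\Big\|_\infty\le C .
$$
In that case $M(f_i)=O_*(L^{-1/2})$ and $\mu(f_i)=O_*(h^{1/2})$.

**Lemma 2.** *Let $(f_i),(g_i)$ be finite families of bounded, compactly supported functions, and put $K(s,t):=\sum_if_i(s)g_i(t)$. For $\widetilde M\in\{M,M'\}$,*
$$
\sum_iM(f_i)\widetilde M(g_i)=\int K(s,s)\,\mathrm d\langle M,\widetilde M\rangle_s+O_*(\|K\|_2).
$$
*If both families are $L$-admissible, then $\|K\|_2\le C\sqrt{n/L}$.*

*Proof.* By the product rule, the remainder is the sum of the two iterated Itô integrals of $K$ over $\{s<t\}$ and $\{t<s\}$. Apply (5) twice to each. For admissible families, $\|K\|_\infty\le C/L$ and $\|K\|_1\le Cn$. ∎

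**Lemma 3.** *Let $\omega_j\in[0,1]$, $2\le j\le n$, be deterministic weights.*

(a) *If $g$ is bounded and vanishes outside $[t-5,t+5]$, then*
$$
\sum_j\omega_j\int g(s-j)v_s\,\mathrm ds=\Big(\int g\Big)\sum_j\omega_jv_{j+t}+O_*(\|g\|_\infty\sqrt n).
$$

(b) *If $k\ge2$, then $\rho^2\sum_j\omega_jy_jy_{j+k}=-B(k-\rho)\sum_j\omega_jv_j+O_*(\sqrt n)$.*

(c) *If $k\in\{0,1\}$ and $\rho\ge3$, then $\rho^2\sum_j\omega_jy_jy_{j+k}=B(k)\sum_j\omega_j(v_j+v_{j-\rho})+O_*(\sqrt n)$.*

(d) *If $k\in\{0,1\}$ and $\rho\le3$, then $\sum_j\omega_jy_jy_{j+k}=\rho^{-2}\gamma_\rho(k)\sum_j\omega_jv_j+O_*(\sqrt n)$.*

*Proof.* (a) Write $v_s-v_{j+t}$ as an integral of $\mathrm dv$ and integrate by parts. The remainder becomes $\int G\,\mathrm dv$, where $|G|\le C\|g\|_\infty$ and $G$ is supported in an interval of length $n+10$. Now use (6).

For the other parts, let $f,g$ be bounded by $1$, each supported in some interval of length $5$. Put $f_j=f(\cdot-j)$ and $g_j=g(\cdot-j)$. We claim that
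$$
\sum_j\omega_jZ(f_j)Z(g_j)=\sum_j\omega_j\int f_jg_jv+O_*(\sqrt n).\tag{8}
$$
Lemma 2 with $L=1$ handles the products $M(f_j)M(g_j)$. The products $\mu(f_j)\mu(g_j)$ contribute $O_*(nh)$.

For the mixed terms, split the indices into at most $nh+1$ blocks of at most $\lceil1/h\rceil$ consecutive integers. On one block, let $t_0$ be the left end of the supports of the $g_j$. Then
$$
\mu(g_j)=\mu_{t_0}\int g+\int G_j\,\mathrm d\mu,\qquad G_j(t):=\mathbf 1_{\{t>t_0\}}\int_t^\infty g_j .
$$
With sums restricted to the block, $K(s,t):=\sum_j\omega_jf_j(s)G_j(t)$ is bounded and supported in a rectangle with sides at most $C/h$. The block sum $\sum_j\omega_jM(f_j)\mu(g_j)$ equals
$$
\mu_{t_0}\Big(\int g\Big)M\Big(\sum_j\omega_jf_j\Big)+h\sum_j\omega_jM(f_j)M'(G_j)+h^{3/2}\int M\big(K(\cdot,t)\big)\mu'_t\,\mathrm dt .
$$
Each term is $O_*(1)$ by (5) and Lemma 2. Summing over blocks, and exchanging $f$ and $g$, proves (8).

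For (b) and (c), expand $Z(\psi_j)Z(\psi_{j+k})$ into four products and apply (8) and (a). In (b) the surviving diagonal is (7). In (c) it is $\Lambda_j\Lambda_{j+k}+\Lambda_{j-\rho}\Lambda_{j+k-\rho}$.

For (d), use $f=\psi_0/\rho$ and $g=f(\cdot-k)$. When $\rho=0$, take $f=\mathbf 1_{(-1,0]}-\mathbf 1_{(-2,-1]}$. ∎

We also use the following consequence of Markov's inequality. If a statistic equals $V+O_*(\sqrt n)$ with $|V|\ge cn$, then its absolute value is at least $cn/2$ outside a negligible event. All our estimators of $\rho$ and $\rho-m$ are bounded by $n$, so negligible events do not affect their moment bounds.

### Proofs of the results in Section 3.1

*Proof of Proposition 1.* On $[0,3]$ we have $\rho^{-2}\gamma_\rho(0)\ge1/9$. Hence Lemma 3(c),(d) and [A2] give
$$
\hat\gamma(1)/\hat\gamma(0)=R(\rho)+O_*(n^{-1/2})
$$
outside a negligible event, for every $\rho\in\Theta_n$. Lemma 1(i) yields the first assertion.

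By Lemma 3(b), $\rho^2\hat\gamma(k)=-B(k-\rho)V+O_*(\sqrt n)$, where $V\ge cn$ does not depend on $k$. By a union bound, all these remainders are at most $n^{3/4}$ outside a negligible event. If $\rho\ge12/5$, some integer $k\in[3,n/8]$ satisfies $|k-\rho|\le3/5$. Since $B(x)$ is nonincreasing in $|x|$ and $B(3/5)>B(2/3)$, the second assertion follows. ∎

*Proof of Proposition 2 for $m\ge3$.* We proceed in four steps.

*Telescoping.* We have $\rho P_i=Z(\pi_i)$ with
$$
\pi_i=\sum_lu_l\psi_{i+lm}=\sum_{l=0}^{L-1}\big[u_l\Lambda_{i+lm}-u_{l+1}\Lambda_{i+lm-\varepsilon}\big].
$$
The $l$-th bracket is supported in $i+lm+[-3,1]$ and bounded by $|u_l-u_{l+1}|+|\varepsilon|\le C/L$. So $(\pi_i)$ is $L$-admissible. Replacing $u_l$ by $lu_l/L$ gives $\rho Q_i=Z(\chi_i)$, with $(\chi_i)$ also $L$-admissible.

*Removing the drift.* Let $\mathcal W(x,z):=\sum_{i\in I}(x_iz_{i+1}-x_{i+1}z_i)$, so that $\rho^2S=\mathcal W(Z(\pi),Z(\chi))$. By antisymmetry,
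$$
\rho^2S-\mathcal W(M(\pi),M(\chi))=\mathcal W(Z(\pi),\mu(\chi))-\mathcal W(M(\chi),\mu(\pi)).\tag{9}
$$
With $i_*:=\max I$, summation by parts gives
$$
\mathcal W(x,z)=\sum_{i=3}^{i_*}x_i(z_{i+1}-z_{i-1})+x_2z_3-x_{i_*+1}z_{i_*}.
$$
Since $\chi_{i+1}=\chi_{i-1}(\cdot-2)$, (6) shows that
$$
\mu(\chi_{i+1})-\mu(\chi_{i-1})=\int\Big(\int_{t-2}^t\chi_{i-1}\Big)\mathrm d\mu_t=O_*\big(h(L^{-1/2}+h^{1/2})\big),
$$
and the same holds for $\pi$. Therefore (9) is
$$
O_*\big(nh(L^{-1/2}+h^{1/2})^2+1\big)=O_*\big(nh/L+nh^2+1\big)=O_*\big(\sqrt{n/L}\big).\tag{10}
$$
Lemma 2 now gives
$$
\rho^2S=\sum_{i\in I}\sum_{l,l'}\frac{l'-l}L\,u_lu_{l'}\int\psi_{i+lm}\,\psi_{i+1+l'm}\,v+O_*\big(\sqrt{n/L}\big).\tag{11}
$$

*The diagonal.* Every lag in (11) with $l\ne l'$ is at least $m-1\ge2$, so (7) applies. Put
$$
\omega_j:=\frac1L\sum_lu_lu_{l+1}\mathbf 1_{\{j-lm\in I\}}\in[0,1],\qquad V:=\sum_j\omega_jv_j\ge c\,|I|\,U_1/L\ge cn .
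$$
The terms with $|l'-l|=1$ add up to $\sum_j\omega_j\int g(s-j)v_s\,\mathrm ds$, where
$$
g=\psi_0\psi_{m+1}-\psi_1\psi_m=\Lambda_1\Lambda_{-\varepsilon}-\Lambda_0\Lambda_{1-\varepsilon}.
$$
Here $\|g\|_\infty\le2|\varepsilon|$ and $\int g=B(1+\varepsilon)-B(1-\varepsilon)=-(\varepsilon-\varepsilon^3/3)$. By Lemma 3(a), these terms equal
$$
-(\varepsilon-\varepsilon^3/3)V+O_*(|\varepsilon|\sqrt n).
$$

By (7), the terms with $|l'-l|\ge2$ vanish unless $m=3$ and $l'-l=-2$. In that case the product is a translate of $-\Lambda_1\Lambda_{3-\varepsilon}$, which is bounded by $|\varepsilon|$ and has integral $-\varepsilon_+^3/6$. These terms contribute
$$
\frac{\varepsilon_+^3}{3L}\sum_lu_lu_{l+2}\sum_{i\in I}v_{i+3l}+O_*(|\varepsilon|\sqrt n)=\frac{\varepsilon_+^3}3\frac{U_2}{U_1}V+O_*\big(|\varepsilon|L+|\varepsilon|\sqrt n\big),
$$
because $\sum_{i\in I}v_{i+3l}=\sum_{i\in I}v_i+O_*(L)$ for $0\le l\le L$.

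*Conclusion.* Since $|\varepsilon|\le8/L$, we have shown that
$$
\rho^2S=-\Phi(\varepsilon)B(\varepsilon)V+O_*\big(\sqrt{n/L}\big).
$$
Also $N=\sum_j\omega_jy_jy_{j+m}$, so $\rho^2N=-B(\varepsilon)V+O_*(\sqrt n)$ by Lemma 3(b). As $|\Phi(\varepsilon)|\le C/L$, it follows that $\rho^2(S-\Phi(\varepsilon)N)=O_*(\sqrt{n/L})$. Outside a negligible event $\rho^2|N|\ge cn$, and Lemma 1(ii) completes the proof. ∎

*Proof of Proposition 2 for $m=2$.* Now $\rho^2S=\sum_{i\in I}Z(\pi_i)^2$ with
$$
\pi_i=\sum_l(-1)^lu_l\psi_{i+l}=\sum_l(-1)^l\big[(u_l-u_{l+2})\Lambda_{i+l}+u_{l+2}(\Lambda_{i+l}-\Lambda_{i+l-\varepsilon})\big].
$$
This function is bounded by $C/L$ and supported in $[i-4,i+L]$. So $(\pi_i)$ is $L$-admissible.

The primitive $\Pi_i(t):=\int_{-\infty}^t\pi_i$ is supported in the same interval, since $\int\psi_j=0$. It is also bounded by $C/L$. Indeed,
$$
\sum_{l\le k}(-1)^l(u_l-u_{l+2})=(-1)^k(u_{k+1}-u_{k+2}),
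$$
each $\Lambda_j-\Lambda_{j-\varepsilon}$ has integral zero, and only boundedly many brackets have $t$ in their support. By (6),
$$
\mu(\pi_i)=-\int\Pi_i\,\mathrm d\mu=O_*\big(h(L^{-1/2}+h^{1/2})\big).
$$
The drift therefore contributes at most the order (10), and Lemma 2 gives $\rho^2S=\sum_{i\in I}\int\pi_i^2v+O_*(\sqrt{n/L})$.

Let $V:=\sum_{i\in I}v_i\ge cn$. Cut $\pi_0^2$ into the pieces $\pi_0^2\mathbf 1_{(k-1,k]}$, $-3\le k\le L$, each bounded by $C/L^2$. Apply Lemma 3(a) to each piece and use $\sum_{i\in I}v_{i+k}=V+O_*(L)$. This yields
$$
\sum_{i\in I}\int\pi_i^2v=\|\pi_0\|_2^2\,V+O_*(\sqrt n/L+1).
$$
By Lemma 3(d), $\rho^2N=\gamma_\rho(0)V+O_*(\sqrt n)$. Since $\|\pi_0\|_2^2\le C/L$, outside a negligible event we have
$$
\gamma_\rho(0)\,S/N=\|\pi_0\|_2^2+O_*\big((nL)^{-1/2}\big),\qquad S/N=O_*(1/L).
$$
By Lemma 1(iii),
$$
\|\pi_0\|_2^2=\sum_{|k|\le4}(-1)^kU_k\gamma_\rho(k)=U_0F(|\varepsilon|)-\sum_{|k|\le4}(-1)^k(U_0-U_k)\gamma_\rho(k).
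$$
For $|k|\le4$ we have $0\le U_0-U_k=\frac12\sum_l(u_{l+k}-u_l)^2\le C/L$. Also $\gamma_\rho(k)$ is Lipschitz in $\rho$, and $\rho<11/4$. By Proposition 1, replacing $\rho$ by $\tilde\rho$ costs $O_*(L^{-1}n^{-1/2})$.

Thus, outside a negligible event, the argument of $F^{-1}$ in the definition of $\hat\vartheta_{2,L}$ is $F(|\varepsilon|)+O_*(L^{-1}(nL)^{-1/2})$. Lemma 1(iii) completes the proof. ∎

*Proof of Theorem 1.* Fix $m\ge2$ with $|\rho-m|\le2/3$. Let $\vartheta:=\rho-m$ if $m\ge3$, and $\vartheta:=|\rho-2|$ if $m=2$. We first show that
$$
\hat\vartheta_m-\vartheta=O_*(r_n(\rho)).\tag{12}
$$
Note that $|\vartheta|\le2\delta(\rho)$, $m\le2\rho$ and $L_m>n/(4m)$. For $L\in\mathcal L_m$ with $L|\vartheta|\le8$, Proposition 2 implies
$$
\hat\vartheta_{m,L}-\vartheta=O_*\big(L^{-1}(L/n)^{1/4}\big),\tag{13}
$$
$$
\hat\vartheta_{m,L}-\vartheta=O_*(r_n(\rho))\quad\text{if in addition }L|\vartheta|\ge\tfrac14\text{ or }L=L_m.\tag{14}
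$$
For $m=2$ this uses $|x-\vartheta|\le\min\{|x^2-\vartheta^2|^{1/2},\,|x^2-\vartheta^2|/\vartheta\}$ for $x\ge0$.

At most seven values of $L$ are covered by (14), so together they contribute $O_*(r_n(\rho))$ to (12). Two possibilities remain.

*Early stopping.* Suppose $\hat L=L<L_m$ with $L|\vartheta|<1/4$. Then $|\hat\vartheta_{m,2L}-\vartheta|>1/(4L)$. By (13), this has probability at most $C_q(L/n)^q$ for every $q$. The Cauchy–Schwarz inequality and (13) give
$$
(\hat\vartheta_{m,L}-\vartheta)\mathbf 1_{\{\hat L=L\}}=O_*\big(L^{-1}(L/n)^2\big).
$$
The sum over dyadic $L\le n$ is $O_*(1/n)$.

*Late stopping.* Suppose $\hat L|\vartheta|>8$, and let $L'$ be the power of two with $4<L'|\vartheta|\le8$. Then $4<L'<\hat L$, so $|\hat\vartheta_{m,L'}|\le1/L'$ and $|\hat\vartheta_m|\le1/\hat L$. The first inequality forces $|\hat\vartheta_{m,L'}-\vartheta|>3/L'$, which has probability at most $C_q(L'/n)^q$. The second gives $|\hat\vartheta_m-\vartheta|\le9/L'$. The contribution is again $O_*(1/n)$.

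Since $r_n\ge1/n$, (12) follows. By Proposition 1, outside a negligible event one of three cases occurs.

1. $\tilde\rho\le3/2$ and $\rho\le8/5$. The error is $O_*(n^{-1/2})$, and $r_n(\rho)\ge cn^{-1/2}$.
2. $\tilde\rho>5/2$ and $|\hat m-\rho|\le2/3$. There are at most two possible values of $\hat m$, and (12) applies to each.
3. $3/2<\tilde\rho\le5/2$ and $\vartheta=|\rho-2|\le3/5$. Here $|\hat\rho_n-2|=\hat\vartheta_2$, and
$$
|\hat\rho_n-\rho|\le|\hat\vartheta_2-\vartheta|+2\vartheta\,\mathbf 1_{\{|\tilde\rho-\rho|\ge\vartheta\}} .
$$
The indicator is $O_*((1+\sqrt n\,\vartheta)^{-q})$ for every $q$, by Proposition 1.

Together these give (2) and (3). ∎

*Proof of Corollary 1.* Let $g(\rho):=\gamma_\rho(0)/\rho^2$. It equals $2-\rho$ on $[0,1]$, and $\gamma_\rho(0)\in[1,4/3]$ for $\rho\ge1$. Hence $\log g$ is Lipschitz on $[0,\infty)$.

Lemma 3(c),(d) give $(n-1)^{-1}\sum_iy_i^2=g(\rho)(\alpha^2+O_*(n^{-1/2}))$. The event $\{|\hat\rho_n-\rho|>1\}$ is negligible, and $g(\rho)/g(\hat\rho_n)\le Cn^2$ always. So Theorem 1 gives $g(\rho)/g(\hat\rho_n)=1+O_*(n^{-1/2})$. ∎

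### Proof of the result in Section 3.2

*Proof of Corollary 2.* The function $\delta$ is $1$-Lipschitz and equals $|x-2|$ on $[3/2,5/2]$. Using (3) when $|\rho-2|<1/4$ and (2) otherwise, we get $\delta(\hat\rho_n)-\delta(\rho)=O_*(r_n(\rho))$. Also $(1+\hat\rho_n)/(1+\rho)\to1$ in probability, uniformly in $\rho$.

Under $H_0$ we have $nr_n(\rho)=\sqrt\rho$, which gives tightness. Under the stated alternatives,
$$
\Big(\frac{r_n(\rho_n)}{\delta(\rho_n)}\Big)^2=\frac1{n\delta(\rho_n)}+\frac{\rho_n}{n^2\delta(\rho_n)^2}\to0,
$$
so $\delta(\hat\rho_n)/\delta(\rho_n)\to1$ in probability. ∎

### Proofs of the results in Section 4

By scaling we may take $\alpha=1$. Then $\mathrm dZ=-\kappa Z\,\mathrm dt+\mathrm dW$ for a standard Wiener process $W$, where $\kappa:=\beta h\le1$ and $\kappa\rho\le\beta\lambda$. Put
$$
J_i:=\int_{i-\rho}^iZ_t\,\mathrm dt,\qquad\eta_t:=Z_t-e^{-\kappa}Z_{t-1}=\int_{t-1}^te^{-\kappa(t-s)}\mathrm dW_s,
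$$
$$
D_0:=\sqrt\kappa\,J_0,\qquad D_i:=J_i-e^{-\kappa}J_{i-1}=\int_{i-\rho}^i\eta_t\,\mathrm dt\quad(i\ge1).
$$
The vector $\rho^{-1}(D_0,\dots,D_n)$ is obtained from the data by an invertible linear map that does not depend on $\rho$.

Let $T(f)$ be the $n\times n$ matrix with entries $\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i(j-k)\xi}f(\xi)\,\mathrm d\xi$. The covariance of $(D_1,\dots,D_n)$ is $T(f_\rho)$, where
$$
f_\rho(\xi)=|1-e^{-\kappa-\mathrm i\xi}|^2\sum_{k\in\mathbf Z}\frac{4\sin^2(\rho\xi_k/2)}{\xi_k^2(\kappa^2+\xi_k^2)},\qquad\xi_k:=\xi+2\pi k.\tag{15}
$$
The data form a stationary sequence, whose spectral density is $f_\rho/\rho^2$ times a factor free of $\rho$.

For $0<\xi\le\pi$ we have $|1-e^{-\kappa-\mathrm i\xi}|^2\ge c(\kappa^2+\xi^2)$. Keep the terms $k=0$ and $k=-1$ in (15), and use $|\sin\pi\rho|\le|\sin x|+|\sin(x-\pi\rho)|$. This gives
$$
f_\rho(\xi)\ge c\,\xi^{-2}\big\{\sin^2(\rho\xi/2)+\xi^4\sin^2(\pi\rho)\big\}.\tag{16}
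$$

The covariance function $\Gamma$ of $\eta$ is supported in $[-1,1]$ and is Lipschitz, uniformly in $\kappa\le1$. The $k$-th Fourier coefficient of $f_\rho/\rho^2$ is $\int_0^1\!\int_0^1\Gamma(k+\rho(s-t))\,\mathrm ds\,\mathrm dt$. We therefore have the following property.

**(L)** For $\rho\le3$, $f_\rho/\rho^2$ is a cosine polynomial of degree at most $3$, whose coefficients are uniformly bounded and uniformly Lipschitz in $\rho$.

*Proof of Theorem 2.* A centred Gaussian vector with covariance $\Sigma(\rho)$ has Fisher information $\frac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F^2$, where the dot denotes $\partial_\rho$ and $\|\cdot\|_F$ is the Frobenius norm.

If $\rho\le3/2$, then $f_\rho/\rho^2\ge c$ by (16). By (L), the logarithm of the spectral density of the data is Lipschitz in $\rho$. Hence $-C\Sigma\preceq\dot\Sigma\preceq C\Sigma$, and $\mathcal I_n(\rho)\le Cn\le Cr_n(\rho)^{-2}$.

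Now let $\rho\ge3/2$, and let $\Sigma$ denote the covariance of $D=(D_0,\dots,D_n)$.

*Reduction to a trace.* The mean-square derivative
$$
\dot D=(\sqrt\kappa\,Z_{-\rho},\,\eta_{1-\rho},\dots,\eta_{n-\rho})
$$
has independent entries of variance at most $1$. With $E:=\mathbf E[\dot DD^T]$, we have $\dot\Sigma=E+E^T$ and $E\Sigma^{-1}E^T\preceq\operatorname{Cov}(\dot D)\preceq\mathrm{Id}$. So $\|\Sigma^{-1/2}E\Sigma^{-1/2}\|_F^2\le\operatorname{tr}\Sigma^{-1}$. Accounting for the scalar factor $\rho^{-1}$, we get
$$
\mathcal I_n(\rho)\le4\operatorname{tr}\Sigma^{-1}+Cn .
$$

Let $\nu:=\int_0^\rho e^{-\kappa s}\mathrm ds\ge c$, and write $D_0=\zeta+\zeta'$ with $\zeta:=\sqrt\kappa\,\nu Z_{-\rho}$. Then $\zeta$ is independent of $(\zeta',D_1,\dots,D_n)$. Moreover $\operatorname{Var}\zeta=\nu^2/2$ and $\operatorname{Var}\zeta'\le\kappa\rho\nu^2\le C\operatorname{Var}\zeta$. Consequently
$$
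\operatorname{Var}\Big(\sum_{i=0}^nx_iD_i\Big)=x_0^2\operatorname{Var}\zeta+\operatorname{Var}\Big(x_0\zeta'+\sum_{i=1}^nx_iD_i\Big)\ge c\Big\{x_0^2+\operatorname{Var}\Big(\sum_{i=1}^nx_iD_i\Big)\Big\}.
$$
It follows that
$$
\mathcal I_n(\rho)\le C\{n+\operatorname{tr}T(f_\rho)^{-1}\}.\tag{17}
$$
Since $(T(f)^{-1})_{jj}=\sup_x x_j^2/(x^TT(f)x)$, the Cauchy–Schwarz inequality gives
$$
\operatorname{tr}T(f)^{-1}\le\frac n{2\pi}\int_{-\pi}^\pi\frac{\mathrm d\xi}{f(\xi)}.\tag{18}
$$

*First bound.* Suppose $\delta:=\delta(\rho)>0$, so that $|\sin\pi\rho|\ge2\delta$. On $[0,\pi/\rho]$, (16) gives $1/f_\rho\le C$. The rest of $[0,\pi]$ is covered by at most $\rho$ intervals $|\xi-t_j|\le\pi/\rho$, where $t_j=2\pi j/\rho$ and $j\ge1$. On each of them $\xi$ is comparable to $t_j$, so the integral of $1/f_\rho$ over its part in $[0,\pi]$ is at most
$$
C\int_{\mathbf R}\frac{t_j^2\,\mathrm dx}{\rho^2x^2+t_j^4\delta^2}=\frac{C\pi}{\rho\delta}.
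$$
By (18), $\operatorname{tr}T(f_\rho)^{-1}\le Cn/\delta$.

*Second bound.* For $x\in\mathbf R^n$ define
$$
\phi(s):=\sum_{i=1}^nx_ie^{-\kappa(i-s)}\mathbf 1_{(i-1,i]}(s),\qquad G_\rho(s):=\int_s^{s+\rho}\phi .
$$
Then $\sum_{i\ge1}x_iD_i=\int G_\rho\,\mathrm dW$, so $x^TT(f_\rho)x=\|G_\rho\|_2^2$. By (16), $f_1\ge c$, and hence $\|G_1\|_2\ge c|x|$. We also have the identity
$$
G_1(s)-G_1(s+\rho)=G_\rho(s)-G_\rho(s+1).
$$
The function $G_1$ is supported in $[-1,n]$. With $k=\lceil(n+1)/\rho\rceil$, telescoping gives
$$
\|G_1\|_2\le\|G_1-G_1(\cdot+k\rho)\|_2\le2k\|G_\rho\|_2 .
$$
Thus $T(f_\rho)\succeq c(\rho/n)^2\,\mathrm{Id}$, which implies $T(f_\rho)\succeq c\,T(f_\rho+\rho^2/n^2)$. By (16) and (18),
$$
\operatorname{tr}T(f_\rho)^{-1}\le Cn\int_0^\pi\frac{\mathrm d\xi}{\sin^2(\rho\xi/2)+\rho^2/n^2}\le\frac{Cn^2}\rho .
$$
Inserting both bounds into (17) gives $\mathcal I_n(\rho)\le Cn\min\{1/\delta,n/\rho\}\le Cr_n(\rho)^{-2}$.

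*Two-point bound.* We have $r_n\ge1/n$ and $|(r_n^2)'|\le2/n$ almost everywhere, so $r_n$ is $1$-Lipschitz. If $|\rho-\rho'|\le r_n(\rho)/2$, the total variation distance therefore satisfies
$$
\mathrm{TV}(\mathbf P_\rho,\mathbf P_{\rho'})\le\frac12\Big|\int_\rho^{\rho'}\mathcal I_n(x)^{1/2}\,\mathrm dx\Big|\le\frac{C|\rho-\rho'|}{r_n(\rho)} .
$$
This is at most $1/2$ when $c$ is small. The two events $\{|T-x|<|\rho-\rho'|/2\}$, $x\in\{\rho,\rho'\}$, are disjoint, and the assertion follows. ∎

*Proof of Theorem 3.* Let $\varepsilon\le1/2$. At $\xi=\pi$, every $\xi_k$ is an odd multiple of $\pi$, so
$$
\sin^2\big((2\pm\varepsilon)\xi_k/2\big)=\sin^2(\varepsilon\xi_k/2).
$$
By (15), $f_{2+\varepsilon}-f_{2-\varepsilon}$ vanishes at $\pi$. By (L), it is a cosine polynomial of degree at most $3$ with coefficients $O(\varepsilon)$. Its derivative also vanishes at $\pi$, and hence
$$
|f_{2+\varepsilon}(\xi)-f_{2-\varepsilon}(\xi)|\le C\varepsilon(\pi-\xi)^2,\qquad0\le\xi\le\pi .
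$$
On the other hand, (16) and the inequality $\sin x\ge x(\pi-x)/\pi$ on $[0,\pi]$ give $f_{2-\varepsilon}(\xi)\ge c(\pi-\xi)^2$.

The ratio of the two spectral densities of the data is therefore $1+O(\varepsilon)$, uniformly in $\xi$. So the eigenvalues $x_0,\dots,x_n$ of one covariance matrix relative to the other are $1+O(\varepsilon)$. For small $\varepsilon$,
$$
\mathrm{KL}(\mathbf P_{2+\varepsilon},\mathbf P_{2-\varepsilon})=\frac12\sum_i(x_i-1-\log x_i)\le Cn\varepsilon^2 .
$$
Any test between two laws has maximal error probability at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Theorem 2.2). Apply this to the test $\mathbf 1_{\{T>2\}}$. ∎

## Appendix B. Elementary computations

*Proof of Lemma 1.* For $0\le x\le1$,
$$
B(1-x)=\tfrac16(1+3x+3x^2-3x^3),\qquad B(1+x)=\tfrac16(1-x)^3,\qquad B(2-x)=\tfrac16x^3 .
$$

(i) Substitution gives
$$
R(\rho)=\begin{cases}\dfrac{2\rho-3}{6-3\rho},&0\le\rho\le1,\\[8pt] \dfrac{1-3x-3x^2+3x^3}{8-2x^3},&1\le\rho\le2,\ \ x=2-\rho,\\[8pt] \dfrac14-\dfrac{(3-\rho)_+^3}8,&\rho\ge2 .\end{cases}
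$$
The pieces agree at $1$ and $2$. Their derivatives in $\rho$ are, in order,
$$
\frac3{(6-3\rho)^2},\qquad\frac{12-9x^2+6x(1-x)(4-x)+3x^4}{2(4-x^3)^2},\qquad\frac38(3-\rho)_+^2 .
$$
Each is bounded below by a positive constant on its part of $[0,11/4]$.

(ii) For $0\le l\le L-2$, concavity of the sine gives
$$
2u_lu_{l+2}\le\tfrac12(u_l+u_{l+2})^2\le u_{l+1}(u_l+u_{l+2}).
$$
Summing over $l$ shows that $0\le U_2\le U_1$. Hence $\varphi:=B\Phi$ satisfies $\varphi(0)=0$ and $1\ge\varphi'(x)\ge1-2x^2\ge1/9$. Since $\varphi B'\le0$ and $B(2/3)\le B\le2/3$ on $[-2/3,2/3]$, we get $\Phi'\ge\varphi'/B\ge1/6$ and $|\Phi(x)|\le|x|/B(2/3)$.

(iii) The first claim follows from $F'(x)=8x(1-x)\ge8x/3$. For the second, the function $H(x):=\sum_k(-1)^kB(k-x)$ is even and $2$-periodic. On $[0,1]$,
$$
H(x)=B(x)-B(1-x)-B(1+x)+B(2-x)=\tfrac13-2x^2+\tfrac43x^3 .
$$
Therefore $\sum_k(-1)^k\gamma_{2+\varepsilon}(k)=2H(0)-2H(|\varepsilon|)=F(|\varepsilon|)$. ∎
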